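\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newcommand{\bx}{{\boldsymbol x}}
\newcommand{\bV}{{\boldsymbol V}}
\newcommand{\bbeta}{{\boldsymbol \beta}}
\newcommand{\bgamma}{{\boldsymbol \gamma}}
\newcommand{\mG}{{\cal G}}
\newcommand{\TV}{\mathrm{TV}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]

\title{Asymptotic Normality in Sparse Deep Learning:\\ A Corrected Theorem and an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Statistical inference with sparse deep neural networks relies on a theorem of Sun, Xiong and Liang (2021), which says that the posterior of the connection weights is asymptotically normal under a mixture Gaussian prior. As printed, the theorem is false: the center must be a likelihood estimator rather than the true weight vector, and the covariance has the wrong sign. We give a counterexample, make these two corrections, and prove the resulting theorem under the original hypotheses. The proof conditions on the true network structure, which makes the prior Gaussian, and then uses the concavity of the log-likelihood on a small cube. It needs neither Laplace transforms nor a theory of maximum likelihood in growing dimension. It also drops a third-moment condition and gives convergence in total variation for the active weights.
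\end{abstract}

\section{Introduction}

Sparsity offers a way to attach error bars to the output of a deep neural network (DNN). If the posterior singles out one small network, that network might be treated as an ordinary parametric model. There is an obstacle, however: {\it the posterior of a DNN has many symmetric modes and a growing dimension, and a sparsity-inducing prior is far from flat, so the classical Bernstein--von Mises (BvM) theorem does not apply.}

Several authors have worked on this problem. \cite{SSL} proved posterior consistency under a mixture Gaussian prior, and \cite{WR} proved BvM theorems for linear and quadratic functionals under a spike-and-slab prior. \cite{SXL}, hereafter SXL, treated the connection weights (their Theorem 2.1) and deduced a result for predictions (their Theorem 2.2). \cite{ZSL} stated analogous theorems for recurrent networks. The proof in SXL, the only one we know for their setting, follows \cite{CR}. It computes a posterior Laplace transform by shifting the parameter, expanding the likelihood before and after the shift, and controlling a ratio of mixture densities. It then invokes a continuity theorem for Laplace transforms and a theorem of \cite{Portnoy} on maximum likelihood.

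For regular models there is a more direct tradition, which compares the posterior density with a Gaussian one \citep[Chapter 10]{vdV}. In growing dimension this has been done by bracketing the log-likelihood between two quadratics \citep{Spokoiny} and, more sharply, by a log-Sobolev inequality \citep{Katsevich}. In sparse regression it is standard to condition first on the true support \citep{CSV,MN,LL}. With a continuous shrinkage prior, the inactive coordinates then essentially keep their prior law \citep{SL}. We borrow the bracketing and the conditioning. To use them under the hypotheses of SXL, we must show that the likelihood has a mode near the true network and that its symmetric copies stay apart. Both facts come from local concavity, the second through the known observation that duplicate hidden nodes make the information singular \citep{Fukumizu}.

This paper makes two contributions:
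\begin{itemize}
\item We give an elementary proof of the BvM theorem for the weights and the predictions, over the whole range of network sizes allowed by SXL. The tools are Taylor's formula and the inequalities of Chebyshev and Pinsker.
\item We show that the statement printed in SXL is false. What we prove is that statement with its center and the sign of its covariance corrected.
\end{itemize}

Section 2 states the theorems and explains the argument. Section 3 gives the counterexample, and Section 4 concludes. All proofs are in Appendix A.

\section{Asymptotic Theory for Sparse Deep Learning}

\subsection{Model, prior and symmetries}

The data $D_n$ are $n$ i.i.d.\ pairs $(\bx,y)$ from a generalized linear model with density $p_{\mu^*}$. The regression function $\mu^*$ is modeled by a feedforward network $\mu(\bbeta,\bx)$ with $H_n-1$ hidden layers of width at most $\overline L$. The vector $\bbeta\in\mathbb R^{K_n}$ lists the weights and biases, all of which we call connections. Write $p_\bbeta$ for the resulting density and $nl_n(\bbeta)$ for the log-likelihood. The true DNN is a deterministic sparse approximation of $\mu^*$, with weights $\bbeta^*$ and a set $\bgamma^*$ of $r_n$ active connections. Under the mixture Gaussian prior the pairs $(\bbeta_i,\bgamma_i)$ are independent, with
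\[
\bgamma_i\sim \mathrm{Bernoulli}(\lambda_n),\qquad \bbeta_i\mid\bgamma_i\sim N(0,\sigma_{\bgamma_i,n}^2).
\]
We identify an indicator vector with its support, and $a_n\lesssim b_n$ means $a_n=O(b_n)$. From the standing assumptions of SXL we use the following.
\begin{enumerate}
\item[A] $r_n(H_n\log n+\log\overline L)\lesssim n^{1-\varepsilon}$ for some $\varepsilon>0$, and $\|\bbeta^*\|_\infty\le E_n=n^{C_1}$ with $C_1>2/3$.
\item[B] $\sigma_{1,n}\gtrsim E_n/(H_n\log n+\log\overline L)^{1/2}$ and $\sigma_{0,n}\lesssim 1/\{\sqrt nK_n(nE_n/H_n)^{H_n}\}$.
\end{enumerate}

\paragraph{Symmetries}
As in SXL, networks are identified up to the finite group $\mG$ generated by permutations of hidden nodes within a layer and by the sign flips at hidden nodes that preserve $\mu$. An element $g\in\mG$ acts on $\bbeta$ as a signed permutation of coordinates, and on $\bgamma$ as the underlying permutation. The output of node $g(a)$ in the network $g\bbeta$ is, up to a fixed sign, the output of node $a$ in $\bbeta$. The joint posterior of $(\bbeta,\bgamma)$ is $\mG$-invariant. The map $\tilde\nu$ selects from each orbit one representative $(\tilde\nu(\bbeta),\tilde\bgamma)$ that minimizes $\|\tilde\nu(\bbeta)-\bbeta^*\|_\infty$. We call it the aligned network. Splitting the coordinates into those inside and outside $\bgamma^*$, we write
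\[
\bbeta=(\theta,\xi),\qquad \tilde\nu(\bbeta)=(\tilde\theta,\tilde\xi),\qquad \bbeta^*=(\theta^*,0).
\]

\paragraph{Contraction and Identifiability}
The hypotheses of SXL are phrased in terms of a posterior contraction rate $\epsilon_n$ in the Hellinger distance $d$. This means, with constants absorbed into $\epsilon_n$ as in their proof, that
\begin{equation}\label{rate}
\pi\big(d(p_\bbeta,p_{\mu^*})\ge\epsilon_n\mid D_n\big)\to0 .
\end{equation}
Limits of data-dependent quantities are in probability throughout. SXL take the particular rate found by \cite{SSL}. Our theorems hold for every sequence satisfying (\ref{rate}), and its size plays no role. Identifiability of the structure is measured by
\[
\rho(\epsilon_n)=\max_{i\le K_n}\pi\big(\tilde\bgamma_i\ne\bgamma_i^*,\ d(p_\bbeta,p_{\mu^*})<\epsilon_n\mid D_n\big).
\]
Here and in C.1 below, the sampled network is aligned before it is compared with the true one. This is how both conditions are used in Appendix A.1 of SXL.

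\subsection{Asymptotic Normality of Connection Weights}

Denote the partial derivatives of $l_n$ by $h_i$, $h_{i,j}$ and $h_{i,j,k}$, and put
\[
f(\theta)=l_n(\theta,0),\qquad J=-\nabla^2f(\theta^*),\qquad t_n=2\sigma_{0,n}\log\frac{\sigma_{1,n}}{\lambda_n\sigma_{0,n}}.
\]
As in the proof in SXL, $h^{i,j}(\bbeta^*)$ are the entries of the inverse of the active block of the Hessian, that is, of $-J^{-1}$. Define the boxes
\[
Q_s=\{\theta:\|\theta-\theta^*\|_\infty\le s\delta_n\},\qquad
B_n=\{(\theta,\xi):\|\theta-\theta^*\|_\infty<2\delta_n,\ \|\xi\|_\infty<t_n\}.
\]

\begin{definition}
We write $\pi[X_n\mid D_n]\rightsquigarrow N(0,G_n)$ if the bounded Lipschitz distance between the posterior law of $X_n$ and $N(0,G_n)$ tends to zero in probability. Lipschitz constants refer to the Euclidean norm $|\cdot|$, and the dimension may depend on $n$.
\end{definition}

\begin{theorem}\label{bvm}
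Assume A, B and (\ref{rate}), with $\rho(\epsilon_n)=o(1/K_n)$. Let $r_n/\sqrt n\lesssim\delta_n\lesssim1/(n^{1/3}r_n)$, and suppose that for some constants $M,c>0$:
\begin{enumerate}
\item[C.1] $\min_i|\theta^*_i|>2\delta_n$ and $\pi(\|\tilde\theta-\theta^*\|_\infty>\delta_n,\ d(p_\bbeta,p_{\mu^*})\le\epsilon_n\mid D_n)\to0$.
\item[C.2] $|h_{j,k}(\bbeta^*)|$, $|h^{j,k}(\bbeta^*)|$, $|h_{i,j,k}(\bbeta)|$ and $|h_l(\bbeta)|$ are less than $M$ for all $i,j,k\in\bgamma^*$, $l\notin\bgamma^*$ and $\bbeta\in B_n$.
\item[C.3] $J\succeq cI$.
\end{enumerate}
Then, with probability tending to one, $f$ has a unique maximizer $\hat\theta$ on $Q_{3/2}$, and $\nabla f(\hat\theta)=0$. With $\hat\bbeta=(\hat\theta,0)$,
\begin{equation}\label{weak}
\pi[\sqrt n(\tilde\nu(\bbeta)-\hat\bbeta)\mid D_n]\rightsquigarrow N(0,\bV),
\end{equation}
where $\bV$ has entries $-E(h^{i,j}(\bbeta^*))$ for $i,j\in\bgamma^*$ and $0$ elsewhere. More precisely, $\sqrt n\|\tilde\xi\|_1\to0$ in posterior probability, and for each $W\in\{J^{-1},(EJ)^{-1},E(J^{-1})\}$,
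\begin{equation}\label{tv}
\big\|\pi[\sqrt n(\tilde\theta-\hat\theta)\in\cdot\mid D_n]-N(0,W)\big\|_{\TV}\to0 .
\end{equation}
In (\ref{weak}), $\hat\theta$ may be replaced by $\check\theta=\theta^*+J^{-1}\nabla f(\theta^*)$.
\end{theorem}

Conditions C.1 and C.2 are contained in the conditions of the same names in SXL. Their C.3 requires $\bar\lambda_n^{1/2}/\underline\lambda_n=O(1)$, where $\bar\lambda_n\ge\underline\lambda_n>0$ are the extreme eigenvalues of the information matrix. (They write ``Hessian'', but the square root requires the opposite sign.) This implies our C.3, because $\underline\lambda_n^{-1/2}\le\bar\lambda_n^{1/2}/\underline\lambda_n$. Their third-moment condition is not needed. The center $\check\theta$ is the one their proof uses until its last step.

SXL state C.2 and C.3 with no exceptional event, and we have done the same. This is restrictive for unbounded responses, so our proof also covers the case where they hold only with probability tending to one. In that case $E(J^{-1})$ need not exist, but (\ref{tv}) remains true for $W=J^{-1}$. It remains true for $W=(EJ)^{-1}$ as well if $\max_{j,k}\mathrm{Var}(J_{jk})=O(1/n)$.

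The argument runs as follows. The condition on $\rho$ lets us condition on $\bgamma=\bgamma^*$. The mixture then disappears, and the posterior of $\theta$ is essentially proportional to $e^{nf}$ on the symmetric copies of $Q_{3/2}$. On this cube $-\nabla^2f$ lies between $(1-\eta)J$ and $(1+\eta)J$, where $r_n\eta\to0$. This estimate places the mode well inside the cube, keeps the copies of the cube apart, and traps $e^{nf}$ between two nearly equal Gaussian functions. The first consequence replaces Portnoy's theorem, the second proves a disjointness that SXL only assert, and the third replaces the Laplace transform calculation.

\subsubsection{Asymptotic Normality of Prediction}

Fix a test point $\bx_0$, and let subscripts on $\mu$ denote derivatives in $\bbeta$.

\begin{theorem}\label{pred}
In addition to the conditions of Theorem \ref{bvm}, suppose that $|\mu_{i,j}(\bbeta,\bx_0)|<M$ and $|\mu_l(\bbeta,\bx_0)|<M$ for $i,j\in\bgamma^*$, $l\notin\bgamma^*$ and $\bbeta\in B_n$. Let $v=\nabla_\theta\mu(\bbeta^*,\bx_0)$. Then
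\[
\pi[\sqrt n(\mu(\bbeta,\bx_0)-\mu(\hat\bbeta,\bx_0))\mid D_n]\rightsquigarrow N\big(0,v^T(EJ)^{-1}v\big).
\]
\end{theorem}

This is Theorem 2.2 of SXL with the center corrected. The prediction intervals in their Appendix A.4 are already centered at the fitted network, so the correction does not change them.

\section{A Counterexample to the Printed Statement}

SXL print (\ref{weak}) with $\bbeta^*$ in place of $\hat\bbeta$ and $-\bV$ in place of $\bV$. The sign is a slip, since $-\bV$ is not a covariance matrix. The center is a real error. Their last step replaces $\check\theta$ by $\theta^*$ because the difference is $o(1)$, whereas $o(n^{-1/2})$ is needed.

Consider logistic regression with $x$ uniform on $[-1,1]$ and $\mu^*\equiv1$. Fit the network $\mu(\bbeta,x)=\theta+\xi x$, so that $\bbeta^*=(1,0)$, $H_n=r_n=1$, $K_n=2$ and $\mG$ is trivial. Set $\overline L=1$ and
\[
E_n=\sigma_{1,n}=n,\qquad\sigma_{0,n}=n^{-3},\qquad\lambda_n=n^{-1},\qquad\delta_n=n^{-1/3}.
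\]

\begin{proposition}\label{counter}
This model satisfies all hypotheses of Theorem 2.1 of SXL. Nevertheless, $\pi[\sqrt n(\bbeta-\bbeta^*)\mid D_n]\rightsquigarrow N(0,G_n)$ fails for every sequence of covariance matrices $G_n$.
\end{proposition}

Hidden layers do not remove the problem. Take normal regression with any architecture and bounded $r_n$, and let $i$ be an active connection of the output layer. Since $\mu$ is linear in $\bbeta_i$, the score $\sqrt nh_i(\bbeta^*)$ is normal with variance $J_{ii}$ given the inputs. Under C.2 and C.3, therefore, $\sqrt n(\check\theta-\theta^*)=\sqrt nJ^{-1}\nabla f(\theta^*)$ does not tend to zero.

\section{Conclusion}

The posterior of a sparse DNN is asymptotically normal around a local maximum likelihood estimator, and local concavity is enough to prove it. The strength of the hypotheses lies in the identifiability conditions on $\rho(\epsilon_n)$ and in C.1. Like SXL, we assume these conditions; verifying them for a given deep architecture is a separate problem.

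\appendix
\section{Supplementary Material}

\subsection{Proof of Theorem \ref{bvm}}

We drop the subscript $n$ from $r,K,\delta,t,\lambda,\sigma_0,\sigma_1$, put $Q=Q_{3/2}$, and take $n$ large. Choose events of probability tending to one on which C.2 and C.3 hold, and on which $K\rho(\epsilon_n)$ and the posterior probabilities in (\ref{rate}) and C.1 tend to zero uniformly. Steps 1--4 are deterministic and uniform over these events.

The range of $\delta$ and conditions A and B give $\sigma_1\to\infty$ and
\begin{equation}\label{sizes}
r\lesssim n^{1/12},\qquad r\delta\lesssim n^{-1/3},\qquad
\frac{r\delta E_n}{\sigma_1^2}\lesssim n^{2/3-C_1}\to0,\qquad
nK\sigma_0\lesssim\frac{\sqrt n}{E_n}\to0 .
\end{equation}
By C.2, the entries of $\nabla^2f+J$ are $O(r\delta)$ on $Q$, so its operator norm is $O(r^2\delta)$. By C.3,
\begin{equation}\label{concave}
(1-\eta)J\preceq-\nabla^2f\preceq(1+\eta)J\quad\text{on }Q,\qquad \eta=O(r^2\delta),\quad r\eta=O(n^{-1/6}).
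\end{equation}
Thus $f$ is $(c/2)$-strongly concave on $Q$ and has a unique maximizer $\hat\theta$ there.

Let $\Gamma$ be the group of signed permutations of $\mathbb R^r$ induced by the elements of $\mG$ that preserve $\bgamma^*$. It leaves $f$ invariant, and $|\Gamma|\le(2r)^r$. Let $P$ be the probability measure with density proportional to $e^{nf}$ on $\Gamma Q=\bigcup_{g\in\Gamma}gQ$.

\paragraph{Step 1: Condition on the true structure.}
Put $L=\log(\sigma_1/(\lambda\sigma_0))$, so that $L\ge\log(nK)$ by (\ref{sizes}). If $|\bbeta_i|\ge t=2\sigma_0L$, the odds of $\bgamma_i=0$ given $\bbeta$ are at most $e^{L-\bbeta_i^2/(4\sigma_0^2)}\le e^{L-L^2}$. By (\ref{rate}), C.1 and a union bound, the event
\[
S=\{\tilde\bgamma=\bgamma^*,\ \tilde\theta\in Q_1,\ \|\tilde\xi\|_\infty<t\}
\]
satisfies $\pi(S^c\mid D_n)\le o(1)+K\rho(\epsilon_n)+Ke^{L-L^2}\to0$. On $S$, the structure $\bgamma$ lies in the orbit of $\bgamma^*$. By symmetry, the posterior law of the aligned network given $\bgamma=g\bgamma^*$ does not depend on $g$. Up to $o(1)$ in total variation, we may therefore compute the law of the aligned network under $\Pi=\pi(\cdot\mid\bgamma=\bgamma^*,D_n)$. In particular $\Pi(S)\to1$. Under $\Pi$, the event $S$ implies that $\theta\in\Gamma\tilde\theta\subset\Gamma Q_1$ and that $\xi$ is a signed permutation of $\tilde\xi$.

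Let $\Phi$ be $N(0,\sigma_0^2I)$ conditioned on $\|\xi\|_\infty<t$. On $\Gamma Q\times\{\|\xi\|_\infty<t\}$, the density of $\Pi$ with respect to $P\otimes\Phi$ is proportional to $e^R$, where
\[
R=n\{l_n(\theta,\xi)-l_n(\theta,0)\}-\frac{|\theta|^2-|\theta^*|^2}{2\sigma_1^2},
\qquad |R|\le nM\|\xi\|_1+O\Big(\frac{r\delta E_n}{\sigma_1^2}\Big).
\]
The bound follows from C.2 and symmetry; SXL use similar estimates for these two terms. Truncation only decreases the exponential moments of $|\xi_i|$, so by (\ref{sizes}),
\[
\int|e^R-1|\,d(P\otimes\Phi)\le e^{o(1)}(1+O(n\sigma_0))^K-1\to0 .
\]
Hence
\begin{equation}\label{reduce}
\|\Pi-P\otimes\Phi\|_{\TV}\to0\qquad\text{and}\qquad P(\Gamma Q_1)\to1 .
\end{equation}
Since $\int\sqrt n\|\xi\|_1\,d\Phi\le\sqrt nK\sigma_0\to0$, the claim about $\tilde\xi$ follows.

\paragraph{Step 2: The mode lies in $Q_{5/4}$.}
Suppose it does not. Then $\hat\theta\notin\Gamma Q_{5/4}$, because an image of $\hat\theta$ in $Q_{5/4}$ would be a second maximizer on $Q$. For $\theta\in Q_1$ put $T\theta=0.9\,\hat\theta+0.1\,\theta\in Q$. We have $\|T\theta-\hat\theta\|_\infty\le\delta/4$, so $T\theta\notin\Gamma Q_1$. Also $|\theta-\hat\theta|\ge\delta/4$ and $f(\hat\theta)\ge f(\theta)$, so strong concavity gives $f(T\theta)\ge f(\theta)+c'\delta^2$ for a constant $c'>0$. Changing variables,
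\[
1-P(\Gamma Q_1)\ge P(TQ_1)\ge10^{-r}e^{c'n\delta^2}P(Q_1)\ge(20r)^{-r}e^{c'n\delta^2}P(\Gamma Q_1).
\]
Since $n\delta^2\gtrsim r^2$, the factor $(20r)^{-r}e^{c'n\delta^2}$ is bounded away from zero. This contradicts (\ref{reduce}).

Thus $\hat\theta\in Q_{5/4}$ and $\nabla f(\hat\theta)=0$. Integrating $\nabla^2f+J$ from $\theta^*$ to $\hat\theta$ gives $|J(\hat\theta-\check\theta)|=O(r^{5/2}\delta^2)=o(n^{-1/2})$. By C.3, the two centers are interchangeable in (\ref{weak}).

\paragraph{Step 3: The cubes $gQ$, $g\in\Gamma$, are disjoint.}
Suppose $p\in Q\cap gQ$. The third derivatives of $f$ are bounded by $M$ on both cubes, so $\|\nabla^2f+J\|=O(r^2\delta)$ on their union. The gradient vanishes at $\hat\theta$ and at $g\hat\theta$. Integrating along the segments from $\hat\theta$ to $p$ to $g\hat\theta$ gives $|J(g\hat\theta-\hat\theta)|=O(r^{5/2}\delta^2)=o(\delta)$. By C.3 and Step 2, $g\hat\theta\in Q$. Uniqueness of the maximizer now gives $g\hat\theta=\hat\theta$.

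Suppose $g\ne I$. No coordinate of $\hat\theta$ vanishes, by C.1, so $g$ is not a pure change of signs. It therefore moves a hidden node that is incident to an active connection. Choose such a node $a$ in the last possible layer, and let $b=g(a)\ne a$. There is an active connection $a\to k$, since otherwise $f$ would not depend on the active connections into $a$. By the choice of $a$, the node $k$ is not moved, so $b\to k$ is active too. As $g$ fixes the network $\hat\bbeta$, the outputs of $a$ and $b$ in it satisfy $z_b\equiv sz_a$ for a sign $s$. Adding $u$ to the weight of $a\to k$ and $-su$ to that of $b\to k$ leaves $\mu$ unchanged. So $f$ is constant on a line through $\hat\theta$, contrary to (\ref{concave}). Hence $g=I$.

Folding the disjoint cubes onto $Q$ sends $P$ to $P_Q=P(\cdot\mid Q)$, and on $S$ it sends $\theta$ to $\tilde\theta$. By (\ref{reduce}), the posterior law of $\tilde\theta$ is within $o(1)$ of $P_Q$ in total variation, and $P_Q(Q_1)\to1$.

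\paragraph{Step 4: Compare with the Gaussian.}
Put $q(\theta)=\frac n2(\theta-\hat\theta)^TJ(\theta-\hat\theta)$. Taylor's formula and (\ref{concave}) give
\begin{equation}\label{sandwich}
e^{-(1+\eta)q}\le e^{n(f-f(\hat\theta))}\le e^{-(1-\eta)q}\qquad\text{on }Q .
\end{equation}
We first note that $\sqrt n\delta\to\infty$. Otherwise $r$ and $\sup_Qq=O(nr^2\delta^2)$ would be bounded along a subsequence. Then $P_Q$ would be within a constant factor of the uniform law on $Q$, contradicting $P_Q(Q_1)\to1$.

Let $G=N(\hat\theta,(nJ)^{-1})$, whose density is proportional to $e^{-q}$. Using the upper bound in (\ref{sandwich}) for the normalizing constant and the lower bound for the numerator, we get $dP_Q/dG\ge(1-\eta)^{r/2}e^{-\eta q}\mathbf 1_Q$. Since $\int q\,dG=r/2$,
\[
\|P_Q-G\|_{\TV}\le\int\big\{1-(1-\eta)^{r/2}e^{-\eta q}\mathbf 1_Q\big\}\,dG\le r\eta+\frac{r\eta}2+G(Q^c).
\]
By Step 2 and Chebyshev's inequality, $G(Q^c)\le16r/(cn\delta^2)\lesssim1/(\sqrt n\delta)\to0$. This proves (\ref{tv}) for $W=J^{-1}$.

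\paragraph{Step 5: Replace the covariance.}
Each $J_{jk}$ is an average of $n$ i.i.d.\ terms. If $|J_{jk}|<M$ almost surely, then each term lies in $[-M,M]$ almost surely. Otherwise, with positive probability, all $n$ terms would lie beyond the same endpoint. Hence $\mathrm{Var}(J_{jk})\le M^2/n$, and the Frobenius norm satisfies $E\|J-EJ\|_F^2=O(r^2/n)$. Together with C.3 this gives $EJ\succeq cI/2$, and so
\[
\|J^{-1}-(EJ)^{-1}\|_F\le\frac2c\,\|J^{-1}\|\,\|J-EJ\|_F=O_P(r/\sqrt n).
\]
So far only the variance bound and C.3 were needed. When $\|J^{-1}\|\le rM$ almost surely, as C.2 implies, taking expectations also gives $\|E(J^{-1})-(EJ)^{-1}\|_F=O(r^2/\sqrt n)$.

For either remaining choice of $W$, the matrix $\Delta=J^{1/2}WJ^{1/2}-I$ therefore satisfies
\[
\|\Delta\|_F\le rM\|W-J^{-1}\|_F=O_P(r^3/\sqrt n)=o_P(1).
\]
The Kullback--Leibler divergence of $N(0,W)$ from $N(0,J^{-1})$ is $\frac12\{\mathrm{tr}\,\Delta-\log\det(I+\Delta)\}$, which is at most $\frac12\|\Delta\|_F^2$ when $\|\Delta\|\le\frac12$. Pinsker's inequality, $\TV^2\le\mathrm{KL}/2$, completes the proof of (\ref{tv}). Finally, (\ref{tv}) with $W=E(J^{-1})$ and the claim about $\tilde\xi$ give (\ref{weak}). \qed

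\subsection{Proof of Theorem \ref{pred}}

Alignment does not change $\mu$. On $S$, set $\tilde\xi$ to zero, and then expand both $\mu((\tilde\theta,0),\bx_0)$ and $\mu(\hat\bbeta,\bx_0)$ around $\theta^*$. This gives
\[
\sqrt n\,\big|\mu(\bbeta,\bx_0)-\mu(\hat\bbeta,\bx_0)-v^T(\tilde\theta-\hat\theta)\big|\le M\sqrt n\|\tilde\xi\|_1+M\sqrt n(3r\delta/2)^2 .
\]
The right side tends to zero in posterior probability, by Theorem \ref{bvm} and (\ref{sizes}). Total variation does not increase under the map $u\mapsto v^Tu$, so (\ref{tv}) with $W=(EJ)^{-1}$ gives the result. \qed

\subsection{Proof of Proposition \ref{counter}}

Conditions A and B hold by substitution. So do the other standing conditions of SXL, which here ask for a bounded input with bounded density, $\lambda_n=O(n^{-\tau})$ for some $\tau>0$, polynomial growth of $\sigma_{1,n}$, and $\sigma_{0,n}\lesssim n^{-2}/\sigma_{1,n}$. For every dataset $J=e/(1+e)^2$, and C.2 holds with $M=6$, as does their bound $|h_i(\bbeta^*)|<M$. Their C.3 holds because $J$ is constant and the observations are bounded, while the permitted third moment grows like $\sqrt n$. Genericity holds because $\mu$ determines $\bbeta$. It remains to check the conditions on the posterior.

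Put $u=\bbeta-\bbeta^*$ and $\Lambda=n\{l_n(\bbeta)-l_n(\bbeta^*)\}$. The function $l_n$ is concave with bounded Hessian, and $\nabla l_n(\bbeta^*)=O_P(n^{-1/2})$. By the law of large numbers for the design, with probability tending to one $l_n$ is strongly concave on $|u|\le1$, with a fixed modulus. So for some constant $\kappa>0$, uniformly in $u$,
\[
-O_P(1)-O(n|u|^2)\le\Lambda\le O_P(1)-\kappa n\min(|u|^2,1).
\]
The set $|u|\le n^{-1/2}$ has prior mass at least of order $\lambda_nn^{-1/2}/\sigma_{1,n}=n^{-5/2}$. Hence $(\int e^\Lambda d\pi)^{-1}=O_P(n^{5/2})$. Let $a_n^2=4\log n/(\kappa n)$. The set $|u|>a_n$ contributes $O_P(n^{-4})$ to $\int e^\Lambda d\pi$. So does the set $\{|u|\le a_n,\ \bgamma\ne\bgamma^*\}$, whose prior mass is $O(\lambda_n^2\sigma_{1,n}^{-2}+\sigma_{0,n}^2)=O(n^{-4})$. Therefore
\[
\pi(\bgamma=\bgamma^*,\ |u|\le a_n\mid D_n)\to1 .
\]
Since $d(p_\bbeta,p_{\mu^*})\lesssim|u|$, this gives (\ref{rate}) with $\epsilon_n$ of order $\sqrt{\log n/n}$, which is the order used by SXL. It also gives C.1 and $K_n\rho(\epsilon_n)\to0$.

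Theorem \ref{bvm} now applies with $\hat\theta=\log\{\bar y/(1-\bar y)\}$, where $\bar y$ is the mean response. By the delta method, $\sqrt n(\hat\theta-1)$ converges in law to $N(0,1/J)$. By (\ref{tv}),
\[
E\big[\sin(\sqrt n(\theta-1))\mid D_n\big]=e^{-1/(2J)}\sin(\sqrt n(\hat\theta-1))+o_P(1),
\]
which does not tend to zero in probability. But the sine is bounded and Lipschitz, and it has mean zero under every centered normal law. \qed

\end{document}
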